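# Repeated Labels and the Optimal Length of Distribution-Free Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

With one label per example and continuous features, a distribution-free confidence interval for a noisy label's conditional probability cannot shrink to zero length. A second independent label removes this obstruction, but the best achievable length has been unknown. We determine it for binary and bounded labels. With $n$ examples, $K\ge2$ labels each, and miscoverage $\alpha\in[2/n,1/2]$, the optimal expected length has order
$$\min\Bigl\{1,\sqrt{K^{-1}\log\bigl(1+1/(\alpha\sqrt n)\bigr)}\Bigr\}$$
at every distribution with continuous features and noise variance bounded away from zero. For fixed $K$, we also find the exact leading constant under training-conditional coverage. Under marginal coverage, we find it up to an additive term that vanishes as $\alpha\to0$. For small $\alpha$, both constants are proportional to the $L^{4/5}$ quasinorm of the conditional standard deviation. All our intervals are valid in finite samples for every distribution.

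## 1 Introduction

Many datasets record several labels for the same input, from independent annotators or repeated measurements. A model trained on such data predicts a conditional probability $\mu(x)=\mathbb P(Y=1\mid X=x)$, and its user wants to know how far the prediction is from the truth. A distribution-free confidence interval answers this question by covering $\mu(X)$ at a new input without assumptions on the model or the population. How short can such an interval be?

Barber (2020) answered the question for one label per example. When the features are continuous and the labels are noisy, the length stays bounded away from zero even if the model is exactly right. Johnson et al. (2024) showed that two labels per example avoid this barrier and gave a Chebyshev-type interval. Their result is an upper bound. It leaves open the optimal rate, the value of further labels, and the dependence on the coverage level and the noise.

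We give matching upper and lower bounds, which show two regimes. When $\alpha\ge n^{-1/2}$, products of pairs of labels suffice, and the optimal length has order $(\alpha K\sqrt n)^{-1/2}$. For smaller $\alpha$, products of more labels reduce the dependence on $1/(\alpha\sqrt n)$ from polynomial to logarithmic. The lower bound holds at each individual distribution, even for a procedure tailored to it. The upper bound applies to any given predictor and adds a term for its error.

We then determine the leading constant for fixed $K$. Each upper bound comes from a quadratic function that dominates the probability of a miss. Each lower bound comes from a hidden perturbation of $\mu$ that makes this quadratic bound tight. For small $\alpha$, the resulting optimal widths are proportional to $\sigma(x)^{4/5}$, where $\sigma(x)$ is the conditional standard deviation of a label.

## 2 Related work

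Barber (2020) bounds the length of distribution-free intervals for binary regression, and Gupta et al. (2020) connect the obstruction to calibration. Lee and Barber (2021) treat bounded responses whose features have effective support size $M$, obtaining lengths of order $\min\{M^{1/4}n^{-1/2},1\}$ from features that recur by chance. The closest work is Johnson et al. (2024, Theorem 4.6). They bound a weighted mean of products of paired residuals and apply Chebyshev's inequality. We use their pair statistic and Barber's resampling argument.

The exponent $1/4$ is familiar from honest confidence balls (Li, 1989; Robins and van der Vaart, 2006) and from homogeneity testing for binomial data (Kania et al., 2025). A transition at sparsity $\sqrt n$ occurs in Gaussian signal detection (Collier et al., 2017). Armstrong et al. (2022) construct intervals with average coverage for normal means under moment constraints. In their setting the target unit is itself measured, whereas our test input has no labels.

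Certifying a moment bound by a polynomial envelope and an extremal law is classical (Karlin and Studden, 1966). Liu (2026) uses two responses per example to identify a latent second moment and bounds voting accuracy by quadratic envelopes. Our arguments use the same identity and type of certificate. Randomizing the radius in Chebyshev's inequality appears in Ramdas and Manole (2023), and our least favorable law in Theorem 4.2 is the extremal law of Gauss's inequality. Mean bounds that are both valid in finite samples and asymptotically efficient go back to Romano and Wolf (2000).

## 3 Repeated labels and hidden perturbations

Let $P$ be a distribution of $(X,Y)\in\mathbb R^d\times[0,1]$, with conditional mean $\mu(x)$ and conditional variance $\sigma^2(x)\le1/4$. The data $D$ consist of $n$ independent examples $(X_i,Y_{i1},\dots,Y_{iK})$. Given $X_i$, the $K\ge2$ labels are independent draws from $P_{Y\mid X_i}$.

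A procedure measurably assigns a set $\hat C(x)\subseteq[0,1]$ to each input. It may use randomness during training, which we include in $D$, and fresh randomness at the test input. For an independent test input $X$, its miscoverage is
$$M=\mathbb P\bigl(\mu(X)\notin\hat C(X)\mid D\bigr).$$
The procedure is *$\alpha$-valid* if $\mathbb EM\le\alpha$ for every $P$. This is the marginal guarantee of Barber (2020). It is *$(\alpha,\delta)$-valid* if $\mathbb P(M>\alpha)\le\delta$ for every $P$. This is the training-conditional guarantee.

Writing $|\cdot|$ for Lebesgue measure, define
$$L_{n,K}(P;\alpha)=\inf_{\hat C\ \alpha\text{-valid}}\mathbb E_P|\hat C(X)|,$$
and define $L_{n,K}(P;\alpha,\delta)$ likewise. Our lower bounds allow arbitrary sets, and our upper bounds use intervals. Intervals are always intersected with $[0,1]$.

Fix a predictor $p:\mathbb R^d\to[0,1]$ and put $\Delta=\mu(X)-p(X)$. The pair statistic of an example is
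$$U=\binom K2^{-1}\sum_{j<l}\bigl(Y_j-p(X)\bigr)\bigl(Y_l-p(X)\bigr).$$
Expanding in the centered labels $\varepsilon_j=Y_j-\mu(X)$ gives
$$\mathbb E[U\mid X]=\Delta^2,\qquad \operatorname{Var}(U\mid X)=\frac{4\Delta^2\sigma^2}{K}+\frac{\sigma^4}{\binom K2}.\tag{1}$$
Thus two labels measure the squared error of the predictor separately from the label noise.

The lower bounds use errors that are hard to detect. A *perturbation* of $P$ is a random variable $\xi$, symmetric about zero given $X\sim P_X$, with $|\xi|\le\sigma^2(X)$. Given $(X,\xi)$, draw the labels independently from the law with density
$$1+\xi\,\frac{y-\mu(X)}{\sigma^2(X)}$$
relative to $P_{Y\mid X}$, taking the density to be one where $\sigma=0$. This law has mean $\mu(X)+\xi$. Let $Q$ be the resulting law of one example when $\xi$ is not recorded. For a fresh pair $(X,\xi)$, put
$$M_\xi=\mathbb P\bigl(\mu(X)+\xi\notin\hat C(X)\mid D\bigr).$$

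**Proposition 3.1.** *Suppose $P_X$ is nonatomic and the $n$ examples are drawn from $Q$. Every $\alpha$-valid procedure satisfies $\mathbb EM_\xi\le\alpha$. Every $(\alpha,\delta)$-valid procedure satisfies $\mathbb P(M_\xi>\alpha)\le\delta$.*

Appendix A.1 gives the proof. Perturbing binary labels leaves them binary. At a binary $P$, our lower bounds therefore hold even if validity is required only for binary labels.

## 4 Sharp length bounds

### 4.1 The finite-sample rate

Put
$$\rho=\min\left\{1,\sqrt{\frac1K\log\Bigl(1+\frac1{\alpha\sqrt n}\Bigr)}\right\}.$$
Norms are taken with respect to $P_X$, and $C$ denotes an absolute constant that may change between occurrences.

**Theorem 4.1.** *Let $K\ge2$ and $2/n\le\alpha\le1/2$.*

*(a) If $P_X$ is nonatomic and $\sigma(X)\ge\sigma_0>0$ almost surely, then $L_{n,K}(P;\alpha)\ge\sigma_0^2\rho/4$.*

*(b) For every predictor $p$, there is an $\alpha$-valid interval centered at $p$ such that, for every $P$,*
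$$\mathbb E_P|\hat C(X)|\le C\Bigl(\rho+\frac{\|\mu-p\|}{\sqrt\alpha}\Bigr).$$
*The norm is $L^2$ when $\alpha\sqrt n\ge1$ and $L^\infty$ otherwise. In particular, $L_{n,K}(P;\alpha)\le C\rho$.*

The proof is in Appendix A.2.

**Proof idea: detect a rare error.** An interval of radius $r$ fails when more than an $\alpha$ fraction of inputs have error above $r$. The mean of $U$ then exceeds $\alpha r^2$, while its sampling noise has order $1/(K\sqrt n)$. Comparing the two gives the first regime. For smaller $\alpha$ we use the products $\prod_j\{1\pm\lambda(Y_j-p(X))\}$. Their means $(1\pm\lambda\Delta)^K$ give much more weight to rare large errors.

The theorem also determines the labeling cost of certifying a correct predictor to a small length $\epsilon$, for fixed $\sigma_0$. With two labels per example, the cost has order $\alpha^{-2}\epsilon^{-4}$. The least cost over all $K$ and all $n\ge2/\alpha$ has order $\alpha^{-1}\epsilon^{-2}\log(1/\alpha)$. It is attained by labeling about $2/\alpha$ examples many times each.

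### 4.2 The exact constant under training-conditional coverage

Now fix $K$, and let $N=n\binom K2$ be the number of label pairs. Let $Z$ be standard normal with distribution function $\Phi$, and put $z_\delta=\Phi^{-1}(1-\delta)$. For $s>0$, define
$$\beta=\min\{1,(\sigma/s)^{4/5}\},\qquad \tau=\min\{1,(s/\sigma)^4\},\qquad B=\mathbb E[\beta\tau],\tag{2}$$
with $\tau=1$ where $\sigma=0$.

The quantity $1-\tau+\beta\tau/3$ increases continuously and strictly from $0$ to $1$ as $\sigma/s$ runs from $0$ to $\infty$. If $\mathbb P(\sigma(X)>0)>\alpha$, there is therefore a unique $s$ with
$$\mathbb E[1-\tau]+B/3=\alpha.\tag{3}$$
For this $s$, put $V_\alpha(P)=\frac4{\sqrt3}\,sB^{3/4}$. Write $\|\sigma\|_{4/5}=(\mathbb E\sigma^{4/5})^{5/4}$.

**Theorem 4.2.** *Fix $K\ge2$ and $\alpha,\delta\in(0,1)$. If $P_X$ is nonatomic and $\mathbb P(\sigma(X)>0)>\alpha$, then*
$$\lim_{n\to\infty}N^{1/4}L_{n,K}(P;\alpha,\delta)=V_\alpha(P)\;\mathbb E\sqrt{(Z+z_\delta)_+}.$$
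*If also $3\alpha\sigma^{4/5}\le\mathbb E\sigma^{4/5}$ almost surely, then*
$$V_\alpha(P)=\frac{4\|\sigma\|_{4/5}}{3\sqrt\alpha}.$$

The last condition holds for all sufficiently small $\alpha$. The proof is in Appendix A.5.

**Proof idea: balance width against detectability.** Suppose the radius at $x$ is proportional to $w(x)$. Controlling misses requires an estimate of $\mathbb E[\Delta^2/w^2]$. By (1), its variance near $\Delta=0$ is $N^{-1}\mathbb E[\sigma^4/w^4]$. Minimizing this variance at fixed $\mathbb Ew$ gives $w\propto\sigma^{4/5}$. When a few inputs are much noisier than the rest, it is cheaper to spend part of the miscoverage allowance on them. The function $\tau$ specifies how much.

For comparison, the constant-width Chebyshev interval based on a normal upper confidence bound for $\mathbb EU$ has $2\|\sigma\|_4/\sqrt\alpha$ in place of $V_\alpha(P)$. This exceeds the closed form by a factor of at least $3/2$, and the factor can be arbitrarily large.

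### 4.3 The constant under marginal coverage

Marginal coverage also averages over the training data, which changes the constant. Define
$$\Psi(z)=\max_{h\ge0}h\,\Phi(z-h),\qquad \kappa=\mathbb E\sqrt{\Psi(Z)}\approx0.45.$$

**Theorem 4.3.** *Fix $K\ge2$. Suppose $P_X$ is nonatomic and $\mathbb P(\sigma(X)>0)>0$. For every $\alpha\in(0,1)$,*
$$\frac{2\kappa\|\sigma\|_{4/5}}{\sqrt\alpha}-\eta_P(\alpha)\le\liminf_{n\to\infty}N^{1/4}L_{n,K}(P;\alpha)\le\limsup_{n\to\infty}N^{1/4}L_{n,K}(P;\alpha)\le\frac{2\kappa\|\sigma\|_{4/5}}{\sqrt\alpha},$$
*where $\eta_P(\alpha)\to0$ as $\alpha\to0$.*

The proof is in Appendix A.6. Both limit theorems depend on $K$ only through the number of pairs $N$.

## 5 Intervals attaining the constants

Let $n\ge3$. The inputs are a predictor $p$ and functions $\tilde\beta:\mathbb R^d\to[1/\log n,1]$ and $\tilde\tau:\mathbb R^d\to[0,1]$. They may be fitted on separate data, in which case all statements are conditional on those data. Put
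$$\omega=\tilde\tau/\tilde\beta^2,\qquad H=\log^2n,\qquad \theta=\mathbb E[\omega(X)\Delta^2].$$
With an independent standard normal variable $G$, let
$$\hat\theta=\frac1n\sum_i\omega(X_i)U_i+Hn^{-5/8}G.$$
Let $\hat\varsigma^2$ be the sample variance of the values $\omega(X_i)U_i$, plus $H^2n^{-1/4}$. The added noise makes the normal approximation uniform. Appendix A.3 shows that, for an absolute constant $C_0\ge1$, all inputs, and every $P$,
$$\sup_z\Bigl|\mathbb P\bigl(\sqrt n(\hat\theta-\theta)/\hat\varsigma\le z\bigr)-\Phi(z)\Bigr|\le e_n:=C_0n^{-3/16}.\tag{4}$$

### 5.1 The training-conditional interval

Put $\hat a=n^{-1}\sum_i\{1-\tilde\tau(X_i)\}+n^{-1/4}$. Return $[0,1]$ if $\hat a\ge\alpha$ or $\delta\le2e_n$. Otherwise set
$$r^2=\frac{\bigl(\hat\theta+z_{\delta-2e_n}\hat\varsigma/\sqrt n\bigr)_+}{\alpha-\hat a}.$$
At a test input $x$, return the empty set with probability $1-\tilde\tau(x)$. Otherwise draw $\zeta$ uniformly from $[0,1]$ and return the closed interval
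$$p(x)\pm r\tilde\beta(x)\sqrt\zeta.\tag{5}$$

### 5.2 The marginal interval

Take $\tilde\tau\equiv1$. Return $[0,1]$ if $\alpha\le e_n$. Otherwise return
$$p(x)\pm r\tilde\beta(x),\qquad r^2=\frac1{\alpha-e_n}\max_{t\ge0}\;t\,\Phi\Bigl(\frac{\sqrt n(\hat\theta-t)}{\hat\varsigma}\Bigr).\tag{6}$$

**Proposition 5.1.** *For all inputs, (5) is $(\alpha,\delta)$-valid and (6) is $\alpha$-valid.*

*Let $P$ be as in Theorem 4.2 for (5), and as in Theorem 4.3 for (6). Define $\beta,\tau$ by (2), using the solution of (3) for (5) and $s=1/2$ for (6). Suppose that, for some $c>0$, the inputs satisfy*
$$\|p-\mu\|_2=O(n^{-1/4-c}),\qquad \bigl\|\tilde\beta-\max\{\beta,1/\log n\}\bigr\|_2+\|\tilde\tau-\tau\|_2=O(n^{-c}).\tag{7}$$
*Then $\limsup_nN^{1/4}\mathbb E_P|\hat C(X)|$ is at most the limit in Theorem 4.2 for (5), and at most the upper bound in Theorem 4.3 for (6).*

The proof is in Appendix A.3. Estimated inputs therefore suffice for optimality, and inaccurate inputs affect only the length. For binary labels, (6) needs only the predictor. With
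$$\tilde\beta=\max\{(4p(1-p))^{2/5},1/\log n\},$$
the second condition in (7) follows from the first by Hölder continuity.

## 6 Conclusion

With repeated labels, the optimal length of a distribution-free confidence interval has order $\rho$ whenever the features are continuous and the noise variance is bounded away from zero. At fixed $K$, explicit intervals built from label pairs attain the optimal training-conditional constant and the leading marginal constant. Two refinements are not settled here: the exact marginal constant at a fixed $\alpha$, and the sharp finite-sample dependence on the noise when $\sigma$ can approach zero.

## Appendix A: Proofs of main results

### A.1 Proof of Proposition 3.1

We follow the resampling argument of Barber (2020). Draw a pool of $J$ independent copies $(X^j,\xi^j)$ of $(X,\xi)$. The features are distinct almost surely. Let $P'$ be uniform on these features, with the corresponding perturbed label laws. Its regression function at $X^j$ is $\mu(X^j)+\xi^j$. The validity guarantee holds for $P'$ given the pool, and hence after averaging over the pool.

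Generate $D$ from $P'$ by choosing $n$ pool indices with replacement. They are distinct except with probability at most $n^2/J$. Given distinct indices, the examples have law $Q^n$, and the other $J-n$ pool members are independent copies of $(X,\xi)$, independent of $D$.

The miscoverage under $P'$ is an average of $[0,1]$-valued terms over the pool. It therefore differs from $M_\xi$ by at most $n/J+O_{\mathbb P}(J^{-1/2})$, and converges in distribution to $M_\xi$ as $J\to\infty$. Bounded convergence gives the first claim. The portmanteau theorem, applied to the open set $(\alpha,\infty)$, gives the second. ∎

### A.2 Proof of Theorem 4.1

Write $y=1/(\alpha\sqrt n)$.

**Lower bound.** Put $w=\sigma_0^2\rho/2$. Independently of $X$, let $\xi$ be uniform on $[-w,w]$ with probability $2\alpha$, and zero otherwise. The likelihood ratio of one example is
$$\frac{dQ}{dP}=\mathbb E_{\xi\mid X}\prod_{j=1}^K\Bigl(1+\frac{\xi\varepsilon_j}{\sigma^2}\Bigr).\tag{8}$$
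With an independent copy $\xi'$ of $\xi$, symmetry gives
$$\chi^2(Q\,\|\,P)=\mathbb E\Bigl(1+\frac{\xi\xi'}{\sigma^2}\Bigr)^K-1\le4\alpha^2\Bigl\{\cosh\frac{Kw^2}{\sigma_0^2}-1\Bigr\}.$$
Here $Kw^2/\sigma_0^2\le\frac14\log(1+y)\le\log(1+y/4)$. Since $\cosh\log(1+t)-1\le t^2/2$, we obtain $n\chi^2(Q\,\|\,P)\le1/8$. The two laws of $D$ are thus within total variation distance $\frac12(e^{1/8}-1)^{1/2}<1/4$.

Let $\hat C$ be $\alpha$-valid, with expected length $L$ under $P$. When $D$ is drawn from $P$, a uniform point of $\mu(X)+[-w,w]$ is covered with probability at most $L/(2w)$. Proposition 3.1 gives
$$\alpha\ge2\alpha\Bigl(1-\frac L{2w}-\frac14\Bigr).$$
Hence $L\ge w/2$, proving (a).

The upper bound uses the following calibration step.

**Lemma A.1.** *Let $g$ be a nonzero even polynomial with nonnegative coefficients and $g(0)=0$. Suppose a statistic $W\ge0$ of one example satisfies, under every $P$,*
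$$\mathbb E[W\mid X]=1+g(\Delta),\qquad \mathbb E[W^2\mid X]\le A\{1+g(\Delta)\}^2.$$
*Let $\bar W$ be its sample mean, and define $R\ge0$ by*
$$g(R)=\frac{25}\alpha\Bigl\{(\bar W-1)_++\sqrt{A/n}\Bigr\}.$$
*If $n\alpha\ge128A$, then $p(x)\pm R$ is $\alpha$-valid.*

*Proof.* Fix $m\in[\alpha/2,1)$. Let $r$ be the largest number with $\mathbb P(|\Delta|\ge r)\ge m$, and put $b=g(r)$. If $M>m$, then $R\le r$. This forces
$$b\ge25\sqrt{A/n}/\alpha\qquad\text{and}\qquad \bar W\le1+mb/2.$$
The first condition is deterministic, so we may assume that it holds.

By independent thinning, choose an indicator $I\le\mathbf 1\{|\Delta|\ge r\}$ with mean $m$. The variable $W'=W(1+bI)/\{1+g(\Delta)\}$ satisfies
$$0\le W'\le W,\qquad \mathbb EW'=1+mb,\qquad \mathbb EW'^2\le2A(1+mb^2).$$
The mean of $n$ independent copies of a nonnegative $W'$ falls at least $t$ below its expectation with probability at most $\exp\{-nt^2/(2\mathbb EW'^2)\}$. This follows from Chernoff's method and $e^{-u}\le1-u+u^2/2$ for $u\ge0$. Taking $t=mb/2$ gives
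$$\mathbb P(M>m)\le\exp\Bigl\{-\frac{nm^2b^2}{16A(1+mb^2)}\Bigr\}\le e^{-19m^2/\alpha^2}+e^{-nm/(32A)}.$$
Integrating over $m$ yields
$$\mathbb EM\le\frac\alpha2+\frac\alpha2\sqrt{\frac\pi{19}}+\frac{32A}n\le\alpha.\qquad∎$$

To prove (b), set $A=3$ if $y\le1$ and $A=1+y$ if $y>1$. Lengths never exceed one, so we may ignore the truncation at one in $\rho$.

**Case 1: $y\le1$ and $n\alpha\ge128A$.** Let $\bar Y$ be the mean label of an example, and put $S^2=K^{-1}\sum_j(Y_j-\bar Y)^2\le1/4$. Then
$$U=(\bar Y-p(X))^2-S^2/(K-1),$$
so $W=1+4(K-1)U$ is nonnegative. By (1), its conditional mean is $1+g(\Delta)$ with $g(r)=4(K-1)r^2$. Its conditional variance is at most $4g(\Delta)+2$. Lemma A.1 therefore applies with $A=3$.

Writing $\gamma=\mathbb Eg(\Delta)$ and conditioning on the features, we have
$$\mathbb E(\bar W-1)_+\le\gamma+\sqrt{(4\gamma+2)/n}\le2\gamma+3/\sqrt n.$$
Hence $\mathbb ER^2\le C(\|\Delta\|_2^2/\alpha+y/K)$. The claim follows from $y\le2\log(1+y)$.

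**Case 2: $y>1$ and $n\alpha\ge128A$.** Put $\lambda=\sqrt{(\log A)/K}$. If $\lambda>1/2$, return $[0,1]$. Otherwise $\lambda=\rho$, and we use
$$W=\frac12\sum_{\pm}\prod_{j=1}^K\{1\pm\lambda(Y_j-p(X))\},\qquad g(r)=\frac{(1+\lambda r)^K+(1-\lambda r)^K}2-1.$$
Each factor has conditional second moment
$$(1\pm\lambda\Delta)^2+\lambda^2\sigma^2\le(1\pm\lambda\Delta)^2(1+\lambda^2).$$
Since $(1+\lambda^2)^K\le A$, Minkowski's inequality verifies the hypotheses of Lemma A.1.

Let $\epsilon=\|\Delta\|_\infty$. Since $A\le n$, we have $\mathbb E(\bar W-1)_+\le2g(\epsilon)+\sqrt{A/n}$. By Jensen's inequality,
$$g(\mathbb ER)\le\mathbb Eg(R)\le\frac{50}\alpha g(\epsilon)+50A^2.$$
Because $4\lambda^2\le1$, we have $(1+4\lambda^2)^K\ge2^{4\lambda^2K}\ge A^2$. As $A\ge2$, this gives $g(4\lambda)\ge A^2/2-1\ge A^2/4$.

The polynomial $g$ is superadditive on $[0,\infty)$ and satisfies $g(tr)\ge t^2g(r)$ for $t\ge1$. It follows that
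$$\mathbb ER\le\epsilon\sqrt{50/\alpha}+60\lambda.$$

**Case 3: $n\alpha<128A$.** Here $\sqrt n<384\,y(1+y)$, which implies $\log(2n)\le C\log(1+y)$. Put $t=\sqrt{\log(2n)/(2K)}$ and use the radius
$$R=\max_i|\bar Y_i-p(X_i)|+t.$$
For the analysis, draw $K$ labels at the test input. By exchangeability, their mean residual exceeds the displayed maximum in absolute value with probability at most $1/(n+1)$. By Hoeffding's inequality, their mean differs from $\mu(X)$ by more than $t$ with probability at most $1/n$. The miscoverage probability is thus at most $2/n\le\alpha$.

The sub-Gaussian maximal inequality gives
$$\mathbb ER\le\min\{\|\Delta\|_\infty,\sqrt n\|\Delta\|_2\}+2t.$$
When $y\le1$, we also have $n<384/\alpha$. This proves (b) in both norms. Taking $p=\mu$ gives the last assertion. ∎

### A.3 Proof of Proposition 5.1

**Uniform normal approximation.** The estimator $\hat\theta$ can be represented as the mean of $n$ independent copies of $T=\omega(X)U+Hn^{-1/8}G'$, with $G'$ an independent standard normal variable. Let $\varsigma^2=\operatorname{Var}T\ge H^2n^{-1/4}$. Since $|\omega U|\le H$,
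$$\mathbb E|T-\theta|^3\le CH\varsigma^2,\qquad \mathbb E\Bigl|\frac{\hat\varsigma^2}{\varsigma^2}-1\Bigr|\le\frac{CH}{\varsigma\sqrt n}\le Cn^{-3/8}.$$
The Berry–Esseen error for $\sqrt n(\hat\theta-\theta)/\varsigma$ is therefore at most $Cn^{-3/8}$. By Markov's inequality, $|\hat\varsigma/\varsigma-1|\le n^{-3/16}$ except with probability $Cn^{-3/16}$. Since $z\Phi'(z)$ is bounded, these estimates give (4).

**Validity of (5).** Given $D$ and the test input, the probability of a miss is at most the quadratic
$$1-\tilde\tau(X)+\omega(X)\Delta^2/r^2,$$
with $0/0=0$. Hence $M\le\mathbb E[1-\tilde\tau]+\theta/r^2$.

By (4), the numerator of $r^2$ is less than $\theta$ with probability at most $\delta-e_n$. By Hoeffding's inequality, $\hat a<\mathbb E[1-\tilde\tau]$ with probability at most $e^{-2\sqrt n}\le e_n$. Outside these two events, $M\le\alpha$.

**Validity of (6).** If $\theta=0$, there are almost surely no misses. Otherwise, a miss implies $r^2<\omega(X)\Delta^2$. Taking $t=\theta$ in (6) then gives
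$$\Phi\Bigl(\frac{\sqrt n(\hat\theta-\theta)}{\hat\varsigma}\Bigr)<\frac{(\alpha-e_n)\,\omega(X)\Delta^2}\theta.$$
The left side is independent of the test input. By (4), the conditional probability of this event given $X$ is at most the right side plus $e_n$. Averaging over $X$ gives $\alpha$.

**Lengths.** The definitions (2) give, wherever $\sigma>0$,
$$\frac{\tau^2\sigma^4}{\beta^4}=s^4\beta\tau,\qquad \frac{\beta^6}{\sigma^4}=\frac{\beta\tau}{s^4}.\tag{9}$$
Under (7), $\sqrt N\theta\to0$. The $L^2$ distance between $\omega$ and $\tau/\max\{\beta,1/\log n\}^2$ is $O(n^{-c}\log^3n)$. Dominated convergence and (9) give $\mathbb E[\omega^2\sigma^4]\to s^4B$, so (1) yields $\binom K2\varsigma^2\to s^4B$. Consequently,
$$\sqrt n\,\hat\theta/\hat\varsigma\Rightarrow Z,\qquad \binom K2^{1/2}\hat\varsigma\to s^2\sqrt B\quad\text{in probability}.$$
Both $\sqrt N\hat\theta$ and $\hat\varsigma$ are bounded in $L^2$, which supplies uniform integrability below.

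For (5), Hoeffding's inequality and (3) show that $\alpha-\hat a=B/3+o(1)$ outside an event of probability at most $2e^{-2\sqrt n}$. That event contributes $o(N^{-1/4})$ to the expected length. Off it,
$$N^{1/4}r\Rightarrow\sqrt3\,sB^{-1/4}\sqrt{(Z+z_\delta)_+}.$$
The expected length given $D$ is at most $\frac43r\,\mathbb E[\tilde\beta\tilde\tau]$, and $\mathbb E[\tilde\beta\tilde\tau]\to B$. This gives the claimed bound.

For (6), we have $r^2=\hat\varsigma\,\Psi(\sqrt n\hat\theta/\hat\varsigma)/\{\sqrt n(\alpha-e_n)\}$. The function $\Psi$ is continuous, and Markov's inequality gives $\Psi(z)\le\mathbb E(z-Z)_+\le|z|+1$. Therefore
$$N^{1/4}\mathbb Er\to sB^{1/4}\kappa/\sqrt\alpha.$$
With $s=1/2$, we have $\tau\equiv1$, $\mathbb E\tilde\beta\to B$, and $sB^{5/4}=\|\sigma\|_{4/5}$. The expected length is at most $2\,\mathbb Er\,\mathbb E\tilde\beta$, which proves the claim. ∎

### A.4 Testing small perturbations

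**Lemma A.2.** *Fix $K$. Let $\xi_n$ be symmetric given $X$, with $|\xi_n|\le N^{-1/4}\log n$ and $\xi_n=0$ wherever $\sigma<1/\log n$. For large $n$ these are perturbations; let $Q_n$ be their example laws. Put*
$$v_n=\sqrt N\,\mathbb E[\xi_n^2\mid X],\qquad h_n^2=\mathbb E[v_n^2/\sigma^4],$$
*with $0/0=0$, and suppose $\limsup h_n\le h$. If $[0,1]$-valued statistics $\phi_n(D)$ satisfy $\mathbb E_P\phi_n\ge\Phi(z)$, then*
$$\liminf\mathbb E_{Q_n}\phi_n\ge\Phi(z-h).$$
*The same holds along any subsequence.*

*Proof.* By passing to subsequences, assume $h_n\to h'\le h$. The odd terms in (8) vanish. The likelihood ratio of example $i$ is thus $1+a_i+b_i$, where
$$a_i=N^{-1/2}\frac{v_n(X_i)}{\sigma^4(X_i)}\sum_{j<l}\varepsilon_{ij}\varepsilon_{il}.$$
Both $a_i$ and $b_i$ have mean zero under $P$. Up to powers of $\log n$, they are uniformly $O(n^{-1/2})$ and $O(n^{-1})$, respectively. Moreover, $\sum_i\mathbb Ea_i^2=h_n^2$.

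Lindeberg's theorem gives $\sum_ia_i\Rightarrow h'Z$. Chebyshev's inequality gives $\sum_ia_i^2\to h'^2$ and $\sum_ib_i\to0$ in probability. Expanding the logarithm, the likelihood ratio $\Lambda_n$ of $D$ converges in distribution under $P$ to $\exp(h'Z-h'^2/2)$.

For every $c>0$,
$$\mathbb E_{Q_n}\phi_n=\mathbb E_P[\Lambda_n\phi_n]\ge c\,\Phi(z)-\mathbb E_P(c-\Lambda_n)_+.$$
With $c=\exp(h'z-h'^2/2)$, the right side tends to $\Phi(z-h')\ge\Phi(z-h)$. ∎

### A.5 Proof of Theorem 4.2

Proposition 5.1, with the exact inputs, gives the upper bound. For the lower bound, take any sequence of $(\alpha,\delta)$-valid procedures. Write $V=V_\alpha(P)$ and
$$\ell_n(D)=N^{1/4}\,\mathbb E\bigl[\,|\hat C(X)|\bigm|D\bigr].$$
Since $(1-\beta)(1-\tau)=0$, equation (3) implies
$$\mathbb E\beta-\alpha=2B/3.\tag{10}$$

Fix $t>0$ and $h>(t/V)^2$. Put $c=s\sqrt{3h}\,B^{-1/4}$ and $\beta_n=\beta\,\mathbf 1\{\sigma\ge1/\log n\}$. With probability $\beta_n(X)$, let $\xi_n$ be uniform on
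$$\bigl[-c\beta(X)N^{-1/4},\ c\beta(X)N^{-1/4}\bigr],$$
and otherwise let $\xi_n=0$. Then $v_n=c^2\beta_n^3/3$. By (9),
$$h_n^2\to\frac{c^4B}{9s^4}=h^2.$$

The continuous part of the conditional law of $\xi_n$ has density $N^{1/4}/(2c)$ on its support, whatever the value of $X$. For every data set, therefore,
$$M_{\xi_n}\ge\mathbb E\beta_n-\frac{\ell_n}{2c}.$$
By (10), $2c(\mathbb E\beta_n-\alpha)\to V\sqrt h>t$. Hence, for large $n$, the event $\{\ell_n\le t\}$ implies $M_{\xi_n}>\alpha$. By Proposition 3.1, it has probability at most $\delta$ under $Q_n$. Lemma A.2 applied to its indicator gives
$$\limsup_n\mathbb P_P(\ell_n\le t)\le\Phi(h-z_\delta).$$
Letting $h\downarrow(t/V)^2$, we obtain
$$\liminf_n\mathbb P_P(\ell_n>t)\ge\mathbb P\bigl(V\sqrt{(Z+z_\delta)_+}>t\bigr).$$
Integration over $t$ and Fatou's lemma prove the lower bound.

Finally, suppose $3\alpha\sigma^{4/5}\le\mathbb E\sigma^{4/5}$ almost surely. Then $s=\|\sigma\|_{4/5}(3\alpha)^{-5/4}$ satisfies $\sigma\le s$ almost surely. It gives $\tau=1$ and $B=3\alpha$, so it solves (3). Substitution yields the closed form. ∎

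### A.6 Proof of Theorem 4.3

Proposition 5.1 gives the upper bound. Take any sequence of $\alpha$-valid procedures. For $u\ge0$ and $t\in(0,1)$, define
$$q_n(x,u)=\frac12\sum_\pm\mathbb P_P\bigl(\mu(x)\pm N^{-1/4}u\notin\hat C(x)\bigr),\qquad \lambda_n(x,t)=\bigl|\{u\ge0:q_n(x,u)\le t\}\bigr|.$$
By Fubini's theorem,
$$N^{1/4}\mathbb E_P|\hat C(X)|=2\int_0^1\mathbb E\lambda_n(X,t)\,dt.\tag{11}$$

Write $\Sigma=\mathbb E\sigma^{4/5}$. Let $h(z)>0$ be the maximizer defining $\Psi(z)$, which is unique by strict log-concavity. Call $z$ *regular* if $\Phi(z-h(z))>5\alpha/\Sigma$.

Fix a regular $z$, and put $h=h(z)$ and $t=\Phi(z)$. Choose $m$ with $\alpha/\Phi(z-h)<m\le\Sigma/5$. For a fixed $\epsilon>0$, set
$$w_n=\lambda_n(X,t)+\epsilon,\qquad b_n=\min\Bigl\{1,\frac{h^2\sigma^4}{m\,w_n^4}\Bigr\}.$$

**Step 1: $\limsup\mathbb Eb_n\le m$.** Suppose instead that $\mathbb Eb_n$ exceeds $m$ by a fixed amount along a subsequence. Set $b_n$ to zero where $\sigma<1/\log n$ or $w_n>\log n$. This changes its mean by $o(1)$, because $w_n\ge\epsilon$. Scale the result down to obtain $b_n'\le b_n$ with mean exactly $m$.

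With probability $b_n'(X)$, let $\xi_n=\pm N^{-1/4}u$, where the sign is fair and $u$ is uniform on
$$\{u\in[0,w_n]:q_n(X,u)>t\}.$$
This set has measure at least $\epsilon$. Otherwise let $\xi_n=0$. Then $v_n\le b_n'w_n^2$, so
$$h_n^2\le\mathbb E\bigl[b_n'^2w_n^4/\sigma^4\bigr]\le(h^2/m)\,\mathbb Eb_n'=h^2.$$

Let $\phi_n(D)$ be the probability of missing $\mu(X)+\xi_n$, given $D$ and given that the test input was selected for perturbation. By construction, $\mathbb E_P\phi_n\ge\Phi(z)$. Proposition 3.1 and Lemma A.2 imply
$$\alpha\ge m\,\mathbb E_{Q_n}\phi_n\ge m\,\Phi(z-h)-o(1).$$
This contradicts the choice of $m$.

**Step 2: a lower bound on $\mathbb Ew_n$.** Put $\bar w=\|\sigma\|_{4/5}\sqrt{h/m}$ and $w_*=\bar w\,\sigma^{4/5}/\Sigma$. Then $\mathbb Ew_*=\bar w$ and $w_*^5=\bar w\,h^2\sigma^4/m^2$. We claim that, pointwise,
$$w_n+\frac{\bar w}{4m}\,b_n\ge\frac54w_*.$$
If $b_n<1$, the left side is $w_n+w_*^5/(4w_n^4)$, and the arithmetic–geometric mean inequality applies. If $b_n=1$, the claim follows from $5m\sigma^{4/5}\le\Sigma$.

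Taking expectations and using Step 1 gives $\liminf\mathbb Ew_n\ge\bar w$. Letting $\epsilon\downarrow0$ and $m\downarrow\alpha/\Phi(z-h)$, we obtain for every regular $z$
$$\liminf_n\mathbb E\lambda_n(X,\Phi(z))\ge\|\sigma\|_{4/5}\sqrt{\Psi(z)/\alpha}.$$

**Step 3: integration.** If $z$ is not regular, then $\Psi(z)/\alpha\le5h(z)/\Sigma$. Fatou's lemma in (11) therefore gives the lower bound with
$$\eta_P(\alpha)=2\|\sigma\|_{4/5}\sqrt{5/\Sigma}\;\mathbb E\Bigl[\sqrt{h(Z)}\;\mathbf 1\{\Phi(Z-h(Z))\le5\alpha/\Sigma\}\Bigr].$$
The maximizer satisfies $h=\Phi(z-h)/\Phi'(z-h)$. This ratio is at most $\sqrt{\pi/2}$ when $h\ge z$, so $h(z)\le\max\{z,2\}$. The indicator tends to zero pointwise as $\alpha\to0$. Dominated convergence gives $\eta_P(\alpha)\to0$. ∎
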